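# Approximate Information States with A Priori Error Bounds Can Need Tower Size for a Fixed Linear System

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask how many values the smallest approximate information state for worst-case control must take. We measure its quality by the a priori error bound, which combines its Hausdorff errors with the Lipschitz constants of its approximate model. For any system with finitely many actions and a bounded terminal cost, a tower of exponentials whose height is the remaining time suffices. We prove that, once enough time has elapsed, this height is necessary up to an additive constant for one fixed linear system with six states and box-bounded disturbances and noises. For that system, an error bound below $1/16$ requires $\Omega(T)$ bits over a horizon $T$. For a second fixed linear system, which is exponentially stable and observable, an error bound $\beta$ requires a tower of height $\Omega(1/\beta)$ on long horizons. Finally, we trace the obstruction to the symmetry of the metric. With a directed distance, a size doubly exponential in the remaining time suffices for every linear system with bounded states, convex uncertainty sets, full-dimensional measurement noise and a Lipschitz cost.

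## I. Introduction

An agent who controls a partially observed system against bounded disturbances can solve a dynamic program (DP) over the *conditional range*, i.e., the set of states that agree with its memory [4]. Because such sets are numerous, Dave, Venkatesh and Malikopoulos [1] proposed a more economical object, modelled on the stochastic theory in [5]. Their *approximate information state* (AIS) only has to approximate the terminal cost and the set of its own next values. It need not predict observations or admit a recursive update. The theory now covers continuous spaces [2] and infinite horizons [3].

These works bound the loss of a given AIS. For the quantized conditional range, their bounds involve a Lipschitz constant of the set-valued filter [1], [2]. We know of no work that asks how small the best AIS can be. One might expect a benign answer for linear systems, whose conditional ranges are convex, and especially for stable ones, whose state dynamics have finite approximately bisimilar models [6]. Known lower bounds for abstractions of state dynamics are exponential in the dimension [12]. Towers of exponentials are familiar in modal logic, where one is free to choose a new and very large transition system for each depth [9]. We show that the filter of a single linear system already produces them.

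This paper makes three contributions. Let $k=T-t$ be the remaining time, and let $\tau_k$ be a tower of $k$ twos.

1. For a fixed six-dimensional linear system, every AIS with a priori error bound below $1/16$ takes at least $\min\{\tau_{k-1},2^{t/220}\}$ values when $t\ge1200$ and $k\ge5$ (Theorem 2). Conversely, $\tau_{k+4}$ values suffice (Theorem 1).
2. The same lower bound holds for a fixed stable and observable system when the error bound is below $1/(96k)$ (Theorem 3).
3. If the distance on the AIS may be asymmetric, the performance guarantee survives. The quantized conditional range then has doubly exponential size for linear systems satisfying Assumption 1, with no regularity assumption on the filter (Theorem 4).

The lower bounds concern the a priori bound, and they also cover exact information states for a rounded cost. They fail for the a posteriori bound of [1] if the metric may be built from the solution of the DP (Remark 1).

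Section II states the problem, and Section III gives a general upper bound. Section IV proves the lower bounds. Section V treats directed distances, Section VI gives a numerical example, and Section VII concludes.

## II. Model

### A. Notation and Preliminaries

We write $[[X|y]]$ for the set of realizations of an uncertain variable $X$ that are compatible with $Y=y$. The Hausdorff distance is $\mathcal H$. If $f$ is $L$-Lipschitz and $\mathcal A,\mathcal B$ are finite and nonempty, then [1, Lemma 1]
$$\Big|\max_{\mathcal A}f-\max_{\mathcal B}f\Big|\le L\,\mathcal H(\mathcal A,\mathcal B).\tag{1}$$
We set $\tau_0=1$ and $\tau_{k+1}=2^{\tau_k}$. The symbol $|\cdot|$ denotes the size of a finite set, or the length of a word or an interval. Norms are Euclidean.

### B. Problem Formulation

The state evolves as $X_{t+1}=f_t(X_t,U_t,W_t)$ and is observed through $Y_t=h_t(X_t,N_t)$. The initial state, disturbances and noises range independently over known sets, which may be continuous as in [2]. Actions lie in a finite set $\mathcal U$, and the terminal cost is $c(X_T,U_T)\in[0,\bar c]$.

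The memory $M_t=(Y_{0:t},U_{0:t-1})$ has the set of feasible realizations $\mathcal M_t$. The *successors* of $m\in\mathcal M_t$ under $u$ form the set $\mathcal S(m,u)=[[M_{t+1}|m,u]]$. The optimal DP is
$$Q_T(m,u)=\sup_{x\in[[X_T|m]]}c(x,u),\qquad Q_t(m,u)=\sup_{\mathcal S(m,u)}V_{t+1},\qquad V_t=\min_uQ_t(\cdot,u).$$

Given maps $\hat\sigma_t$ from $\mathcal M_t$ onto finite metric spaces $(\hat{\mathcal P}_t,d)$, let
$$\mathcal K(m,u)=\hat\sigma_{t+1}(\mathcal S(m,u)),\qquad \hat{\mathcal K}(\pi,u)=\bigcup_{\hat\sigma_t(m)=\pi}\mathcal K(m,u),\qquad \hat Q_T(\pi,u)=\sup_{\hat\sigma_T(m)=\pi}Q_T(m,u).$$

**Definition 1.** The variables $\hat\sigma_t(M_t)$ form an *AIS* with parameters $\epsilon_T,\delta_t,\lambda_t\geq0$ if the following hold for all $m,\pi,\pi',u$ and $t<T$.

*1) Approximate cost:* $|Q_T(m,u)-\hat Q_T(\hat\sigma_T(m),u)|\le\epsilon_T$.

*2) Approximate evolution:* $\mathcal H\big(\hat{\mathcal K}(\hat\sigma_t(m),u),\mathcal K(m,u)\big)\le\delta_t$.

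*3) Lipschitz model:* $\mathcal H\big(\hat{\mathcal K}(\pi,u),\hat{\mathcal K}(\pi',u)\big)\le\lambda_t\,d(\pi,\pi')$ and $\hat Q_T(\pi,u)-\hat Q_T(\pi',u)\le\lambda_T\,d(\pi,\pi')$.

Properties 1 and 2 are the definition in [1], and exact information states are the case $\epsilon_T=\delta_t=0$. Property 3 follows [2]. It only names constants that always exist on finite spaces.

The approximate DP is $\hat Q_t(\pi,u)=\max_{\hat{\mathcal K}(\pi,u)}\hat V_{t+1}$ with $\hat V_t=\min_u\hat Q_t(\cdot,u)$. By [1, Theorems 2 and 3], its value error is at most $\alpha_t$ and its loss is at most $2\alpha_t$, where $\alpha_T=\epsilon_T$ and $\alpha_t=\alpha_{t+1}+L_{\hat V_{t+1}}\delta_t$. The Lipschitz constant $L_{\hat V_t}$ is known only after this DP is solved. Beforehand, (1) bounds it by $L_t=\lambda_t\cdots\lambda_T$. This yields the *a priori error bound*
$$\beta_T=\epsilon_T,\qquad \beta_t=\beta_{t+1}+L_{t+1}\delta_t.\tag{2}$$

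**Problem 1.** Determine the least size of $\hat{\mathcal P}_t$ over all AISs, with any metrics, for which $\beta_t$ is below a given tolerance.

## III. Tests and a Universal Upper Bound

In this section, we first give an upper bound that does not depend on the state or observation spaces. It is the standard count of bisimulation classes of finite depth; compare [8, Theorem 5.3].

**Theorem 1.** *For $\epsilon>0$, let $\nu_0=\lceil\bar c/\epsilon\rceil^{|\mathcal U|}$ and $\nu_{k+1}=2^{|\mathcal U|\nu_k}$. Every system has an AIS with $\beta_0\le\epsilon$ and $|\hat{\mathcal P}_{T-k}|\le\nu_k$ for all $k$.*

*Proof.* Divide $[0,\bar c]$ into $\lceil\bar c/\epsilon\rceil$ intervals of length at most $\epsilon$. Let $\hat\sigma_T(m)$ list the intervals containing $Q_T(m,u)$ for $u\in\mathcal U$. For $t<T$, let $\hat\sigma_t(m)=(\mathcal K(m,u))_{u\in\mathcal U}$. Then we may take $\epsilon_T=\epsilon$ and $\delta_t=0$ for any metric. ∎

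When $\bar c=1$, $|\mathcal U|=2$ and $\epsilon=1/128$, induction gives $\nu_k\le\tau_{k+4}/4$.

**Remark 1.** With $\alpha_t$ in place of $\beta_t$, Problem 1 degenerates, as with value-based aggregation [11]. Keep $\hat\sigma_T$ as above, and let $\hat\sigma_t(m)$ list only the sets of numbers $\hat V_{t+1}(\mathcal K(m,u))$. Every $\hat V_t$ takes values in the range of $\hat V_T$, so $|\hat{\mathcal P}_t|\le\nu_1$. For $\pi\neq\pi'$, set $d(\pi,\pi')=|\hat V_t(\pi)-\hat V_t(\pi')|+\epsilon/T$. Then $L_{\hat V_t}\le1$ and $\delta_t\le\epsilon/T$, so $\alpha_0\le2\epsilon$. This AIS merely records an approximate solution of the memory-based DP.

Next, we identify quantities that every AIS must preserve. For a bounded function $\psi$ on $\mathcal M_{t+1}$, let $\Diamond_u\psi(m)=\sup_{\mathcal S(m,u)}\psi$.

**Definition 2.** A *test* is a function on some $\mathcal M_t$ built from constants and the functions $Q_T(\cdot,u)$ by negation, addition of constants, finite minima, suprema of uniformly bounded families, and the operators $\Diamond_u$.

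Tests are formulas of quantitative modal logic. The next lemma adapts their invariance under approximate bisimulation [7], [8].

**Lemma 1.** *If $\phi$ is a test on $\mathcal M_t$ and $\hat\sigma_t(m)=\hat\sigma_t(m')$, then $|\phi(m)-\phi(m')|\le2\beta_t$.*

*Proof.* We show by induction on the construction of $\phi$ that some $L_t$-Lipschitz function $\hat\phi$ satisfies $|\phi-\hat\phi\circ\hat\sigma_t|\le\beta_t$. This is clear for constants, and for $Q_T(\cdot,u)$ we take $\hat Q_T(\cdot,u)$. The pointwise operations preserve both requirements.

For $\phi=\Diamond_u\psi$, take $\hat\phi(\pi)=\max_{\hat{\mathcal K}(\pi,u)}\hat\psi$. It is $\lambda_tL_{t+1}$-Lipschitz by (1) and Property 3. The number $\max_{\mathcal K(m,u)}\hat\psi$ is within $\beta_{t+1}$ of $\phi(m)$. By (1) and Property 2, it is also within $L_{t+1}\delta_t$ of $\hat\phi(\hat\sigma_t(m))$. ∎

## IV. Lower Bounds for Linear Systems

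In this section, we present two systems whose past observations can write an arbitrary word on the boundary of the conditional range. Each later observation can select a subword. We then show that each selection adds one exponential to the number of words that tests can distinguish.

### A. Two Linear Systems

Both systems contain the following subsystem, where superscripts denote coordinates:
$$x_{j+1}=\operatorname{diag}\big(\tfrac12,\tfrac12,\tfrac14,\tfrac18,\tfrac18\big)x_j+(0,0,w_j),\qquad w_j\in[0,8]^3,$$
$$y_j=e_j+n_j,\qquad e=(x^1,\;x^2,\;x^3-x^2,\;x^3-x^2+x^4,\;x^3-x^2+x^5),\qquad n_j\in[0,3]^5.$$
An observation therefore says exactly that $y_j-3\le e_j\le y_j$ in each coordinate. There is a further scalar state $z_j$, and the initial set is
$$x_0=(a,\;b,\;2a,\;z_0/4,\;-z_0/4),\qquad(a,b,z_0)\in[0,1]^3.$$

*1) System I:* We set $z_{j+1}=z_j$, $\mathcal U=\{0,1\}$ and $c=|z_T-u|$.

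*2) System II:* We set $z_{j+1}=w'_j$ for a disturbance $w'_j\in[-1,2]$, and add a state $\zeta_{j+1}=z_j$ with $\zeta_0=z_0$. Two more sensors measure $z_j-\zeta_j$, each with its own noise in $[0,3]$. The actions $0,1,2$ have the terminal costs $\zeta_T+1$, $2-\zeta_T$ and $|z_T-\zeta_T|$, respectively.

Both systems have bounded states. System II is observable and has spectral radius $1/2$. Actions before time $T$ have no effect, so we fix them at $0$ and write $\Diamond=\Diamond_0$. We treat System I here and System II in Appendix A.

### B. Writing a Word into the Conditional Range

Let $\Sigma=\{\frac28,\frac38,\frac48,\frac58,\frac68\}$. For a word $\omega$ over $\Sigma$ and a time $t\ge2|\omega|+2$, let $m_t^\omega$ be the memory with observations
$$y_j=\begin{cases}\big(1,\,1,\,8^{-j},\,8^{-j}(1+\frac{\omega_i}4),\,8^{-j}(1-\frac{\omega_i}4)\big)&\text{if }j=2i,\ 1\le i\le|\omega|,\\[2pt] \big(1,\,1,\,8^{-j},\,\frac54 8^{-j},\,\frac54 8^{-j}\big)&\text{for all other }j<t,\\[2pt] (1,\,1,\,4,\,8,\,8)&\text{if }j=t.\end{cases}$$
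A *descendant* of $m_t^\omega$ is a feasible memory that equals or extends it.

Define $\Delta_j(a,b)=b-a^2+(a-2^{-j})^2$, which is affine in $(a,b)$. For $(a,b)\in[0,1]^2$, the *fiber* $F(a,b)$ is the interval of all $z\in[0,1]$ such that
$$\Delta_j(a,b)\ge0\quad(0\le j<t),\qquad \tfrac14|z-\omega_i|\le16^{i}\Delta_{2i}(a,b)\quad(1\le i\le|\omega|).\tag{3}$$

**Lemma 2.** *Each descendant $m$ of $m_t^\omega$ has an axis-parallel rectangle $B(m)$ with the following properties.*

*(a) The feasible triples $(a,b,z_0)$ are those with $(a,b)\in B(m)$ and $z_0\in F(a,b)$. Moreover, $B(m_t^\omega)=[0,1]^2$, and $B(m')\subseteq B(m)$ for each successor $m'$.*

*(b) For any $a',b'\in[0,1]$, some successor has the rectangle $B(m)\cap\{a\ge a',\,b\le b'\}$, provided this set contains a point with a nonempty fiber.*

*Proof.* Without disturbances, we have
$$e^3_j=8^{-j}-2^{-j}\Delta_j,\qquad e^4_j=e^3_j+8^{-j}z_0/4,\qquad e^5_j=e^3_j-8^{-j}z_0/4.$$
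For these outputs, the inequalities $e_j\le y_j$ for $j<t$ are equivalent to (3). Disturbances can only increase the outputs, so (3) is necessary for feasibility. The inequalities $e_j\ge y_j-3$ hold automatically, since the outputs are at least $-5/4$ and $y_j-3\le-7/4$. Thus any triple satisfying (3) is feasible through time $t-1$ with zero disturbances.

The observation at time $t$ requires $(e^3_t,e^4_t,e^5_t)\in[1,4]\times[5,8]^2$. Each point of this box corresponds to $x^3_t\in[1,5]$ and $x^4_t,x^5_t\in[1,7]$. The undisturbed values of these coordinates lie in $[-\frac12,\frac12]$. Hence, from every triple satisfying (3), a suitable $w_{t-1}$ reaches every point of the box.

It follows that, from time $t$ on, sensor 1 constrains only $a$, while sensors 2–5 impose linear inequalities only on $b$, $(x^3_t,x^4_t,x^5_t)$ and the later disturbances. Projecting these two systems of inequalities gives intervals of $a,b\in[0,1]$. Their product is $B(m)$, which proves (a).

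For (b), let $m\in\mathcal M_j$, and take $y^1_{j+1}=2^{-j-1}a'+3$ and $y^2_{j+1}=2^{-j-1}b'$. With $w_j=0$,
$$e^3_{j+1}=\tfrac14(e^3_j-x^2_j),\qquad e^l_{j+1}=\tfrac18(e^3_j+e^l_j-2x^2_j)\quad(l=4,5).$$
Since $x^2_j\in[0,1]$, each of these outputs lies in an interval of length $1$ determined by $y_j$. We choose the other three observations to accept these intervals entirely, so that they exclude no value of $b$. ∎

The letter $\omega_i$ is stored in the *cell*
$$\mathcal R_i=4^{-i}\big[\tfrac12,\tfrac74\big]\times16^{-i}\big[\tfrac14,3\big],\qquad1\le i\le|\omega|.$$
Each cell lies strictly below and to the left of the previous one. Thus *a rectangle that meets two cells contains all cells between them.*

**Lemma 3.** *If $F(a,b)$ is neither empty nor $[0,1]$, then $(a,b)\in\mathcal R_i$ and $\omega_i\in F(a,b)$ for some $i$. Furthermore, $F(4^{-i},16^{-i})=\{\omega_i\}$ and $F(4^{-i},3\cdot16^{-i})=[0,1]$.*

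*Proof.* Suppose that $\Delta_j\ge0$ for all $j<t$. The $i$-th letter constraint in (3) can exclude a point of $[0,1]$ only if $s:=16^i\Delta_{2i}<1/4$. With $p=4^ia$, we have
$$16^ib=2p-1+s,\qquad16^i\Delta_{2i-1}=s-2p+3,\qquad16^i\Delta_{2i+1}=s+p-\tfrac34.$$
The last two quantities are nonnegative. Hence $\frac12<p<\frac{13}8$ and $\frac14<p-\frac14\le16^ib<\frac52$, so $(a,b)\in\mathcal R_i$. The cells are disjoint, so at most one letter constraint excludes anything, and that constraint admits its own letter.

The two stated points lie in $\mathcal R_i$ and satisfy $b\ge a^2$, so all $\Delta_j\ge0$ there. They have $s=0$ and $s=2$, respectively. ∎

In particular, $m_t^\omega$ is feasible. Also, if $B(m)$ contains $\mathcal R_i,\dots,\mathcal R_l$, then Lemma 2(b) with $a'=4^{-l}/2$ and $b'=3\cdot16^{-i}$ gives a successor whose rectangle contains these cells and meets no other. We say that this successor *selects* them.

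### C. Reading the Word with Tests

When $\omega$ is a concatenation of words of equal length, we call these occurrences its *blocks*. A descendant $m$ *covers* a block if $B(m)$ contains all of the block's cells. It *touches* the block if $B(m)$ meets one of them. Let $\eta=1/8$.

**Definition 3.** A *code of depth $k$ and length $\ell$* is a set $\mathcal C\subseteq\Sigma^\ell$ with tests $\phi_v:\mathcal M_{T-k}\to[0,\eta]$, $v\in\mathcal C$. For every concatenation $\omega$ of its words and every descendant $m\in\mathcal M_{T-k}$ of any $m_t^\omega$, we require:

(i) if $m$ covers a block equal to $v$, then $\phi_v(m)=\eta$;

(ii) if $\phi_v(m)>0$, then $m$ touches a block equal to $v$.

The next construction nests words in the spirit of Stockmeyer [10]. Throughout, depths are at most $T$.

**Lemma 4.** *The alphabet $\Sigma$ is a code of depth $1$. A code of depth $k$ and length $\ell$ with $n$ words is also a code of depth $k+1$. For each $1\le r<n$, it also yields a code of depth $k+1$ and length $(r+1)\ell$ with $\binom{n-1}{r}$ words.*

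*Proof.* For $s\in\Sigma$, the test $\psi_s=\max\{Q_T(\cdot,0)-s,\;Q_T(\cdot,1)-1+s\}$ equals the largest feasible value of $|z_T-s|$. Let $\phi_s=\Diamond\max\{0,\eta-\psi_s\}$.

If $m$ covers a letter $\omega_i=s$, apply Lemma 2(b) with $(a',b')=(4^{-i},16^{-i})$. On the new rectangle $\Delta_{2i}\le0$, which forces $z_T=s$. This gives (i). If $\phi_s(m)>0$, then some point of $B(m)$ has a nonempty fiber inside $(s-\eta,s+\eta)$. By Lemma 3, this point lies in a cell $\mathcal R_i$ with $|\omega_i-s|<1/8$. Hence $\omega_i=s$, which gives (ii).

To increase the depth without changing the words, use $\Diamond\phi_v$. Property (i) follows by selecting the covered block, and (ii) follows because rectangles shrink.

For the last claim, reserve one word $\#\in\mathcal C$ as a separator. For each $r$-element set $S\subseteq\mathcal C\setminus\{\#\}$, let $v_S$ consist of the words of $S$ in a fixed order, followed by $\#$. Define
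$$\phi_{v_S}=\Diamond\min\Big\{\eta-\phi_\#,\ \min_{v\in S}\phi_v\Big\}.\tag{4}$$
If $m$ covers a block $v_S$, select this block without its separator. The successor covers every $v\in S$ and touches no separator, so (4) equals $\eta$.

Conversely, suppose that the minimum in (4) is positive at a successor $m'$. Then $m'$ covers no separator, and it touches an old block equal to $v$ for each $v\in S$. These old blocks lie in a single new block $v_{S'}$, since otherwise $m'$ would cover a separator between two of them. Hence $S\subseteq S'$. The two sets have equal size, so $S=S'$ and $m$ touches a block $v_S$. ∎

**Lemma 5.** *For $t\ge1200$ and $k\ge5$, Lemma 4 yields a code of depth $k$ and length at most $t/2-1$ with at least $\min\{\tau_{k-1},2^{t/220}\}$ words.*

*Proof.* Starting from $\Sigma$, the choices $r=2,2,3,15$ give codes with $6$, $10$, $84$ and $\binom{83}{15}\ge(83/15)^{15}>2^{35}$ words. Call the last one $\mathcal C_3$. It has depth $5$ and length $576$. For $j\ge3$, obtain $\mathcal C_{j+1}$ from $\mathcal C_j$ with $r=\tau_{j+1}-1$. Then $\mathcal C_j$ has depth $j+2$ and length $\ell_j=36p_j$, where $p_j=\tau_3\cdots\tau_j\le\tau_j^2$.

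We claim that $\log_2|\mathcal C_j|\ge\tau_j+p_j+2$, which also shows that these choices of $r$ are allowed. The claim holds for $j=3$. If it holds for $j$, then for $1\le r<\tau_{j+1}$,
$$\log_2\binom{|\mathcal C_j|-1}{r}\ge r\log_2\frac{|\mathcal C_j|}{\tau_{j+1}}\ge r(p_j+2).\tag{5}$$
At $r=\tau_{j+1}-1$, the right side is $p_{j+1}+2\tau_{j+1}-p_j-2$. Since $\tau_{j+1}\ge\tau_j^2+4\ge p_j+4$, the claim follows for $j+1$.

Let $\bar\ell=\lfloor t/2\rfloor-1$, and choose $j\geq3$ with $\ell_j\le\bar\ell<\ell_{j+1}$. If $k\le j+2$, use $\mathcal C_{k-2}$, which has at least $\tau_{k-1}$ words.

Now let $k\ge j+3$. If $\bar\ell<2\ell_j$, then $\mathcal C_j$ has at least $2^{\bar\ell/72}$ words. Otherwise, apply (5) with $r=\lfloor\bar\ell/\ell_j\rfloor-1$. Since $\bar\ell<(r+2)\ell_j\le3r\ell_j$, the resulting code has at least $2^{\bar\ell/108}\ge2^{t/220}$ words. In both cases, increase the depth to $k$. ∎

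**Theorem 2.** *Let $t\ge1200$ and $k=T-t\ge5$. Every AIS for System I with $\beta_t<1/16$ satisfies*
$$|\hat{\mathcal P}_t|\ge\min\{\tau_{k-1},\,2^{t/220}\}.\tag{6}$$

*Proof.* Take the code of Lemma 5 and two distinct words $v,v'$ in it. By (i) and (ii), $\phi_v(m_t^v)=\eta$ and $\phi_v(m_t^{v'})=0$. Since $\eta>2\beta_t$, Lemma 1 gives $\hat\sigma_t(m_t^v)\ne\hat\sigma_t(m_t^{v'})$. ∎

Theorems 1 and 2 answer Problem 1 for System I up to an additive constant in the height. For tolerances in $[1/128,1/16)$, $k\ge5$ and all large $t$, the least size lies between $\tau_{k-1}$ and $\tau_{k+4}$. Taking the smallest $k\ge5$ with $\tau_{k-2}\ge T$ shows that any AIS with $\beta_0<1/16$ needs $(1-o(1))T/220$ bits at some time.

**Theorem 3.** *Let $t\ge1200$ and $k=T-t\ge5$. Every AIS for System II with $\beta_t<1/(96k)$ satisfies (6). In particular, if $0<\beta<1/480$ and $T$ is sufficiently large, every AIS with $\beta_0\le\beta$ takes at least $\tau_{\lceil1/(96\beta)\rceil-2}$ values at some time.*

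The proof is given in Appendix A.

**Remark 2.** Round the cost of System I up to a multiple of $1/32$. An exact information state for the rounded cost is an AIS for the original cost with $\epsilon_T\le1/32$ and $\delta_t=0$. It therefore obeys (6), a statement that involves no metric. Note also that neither system is hard to control. The bounds measure the price of requiring a statistic to predict itself.

## V. Directed Approximate Information States

In this section, we remove the tower by dropping one axiom. The test (4) uses negation, whereas the DP uses only monotone operations. This suggests using a directed distance, as in the simulation metrics of [7].

**Definition 4.** A *directed AIS* is defined as in Definition 1, except that $d$ need not be symmetric and $\mathcal H(\mathcal A,\mathcal B)$ is replaced by $\max_{\pi\in\mathcal A}\min_{\pi'\in\mathcal B}d(\pi,\pi')$. Its error bound is again (2).

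For symmetric $d$, this is exactly Definition 1, because $\mathcal K(m,u)\subseteq\hat{\mathcal K}(\hat\sigma_t(m),u)$ and Property 3 applies in both orders. Let $\Lambda_t(m)$ be the worst-case cost, starting from $m$, of the strategy obtained from the approximate DP.

**Lemma 6.** *Every directed AIS satisfies $V_t\le\Lambda_t\le\hat V_t\circ\hat\sigma_t\le V_t+\beta_t$.*

*Proof.* The first inequality holds by optimality. The second follows by backward induction from $Q_T(m,u)\le\hat Q_T(\hat\sigma_T(m),u)$ and the inclusion above. Another backward induction, using Property 3, gives $\hat V_t(\pi)-\hat V_t(\pi')\le L_td(\pi,\pi')$.

The third inequality holds at time $T$ by Property 1. If it holds at time $t+1$, then Property 2 gives
$$\hat Q_t(\hat\sigma_t(m),u)\le\max_{\mathcal K(m,u)}\hat V_{t+1}+L_{t+1}\delta_t\le Q_t(m,u)+\beta_t.$$
Minimizing over $u$ completes the induction. ∎

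**Assumption 1.** The system is $X_{t+1}=AX_t+GU_t+W_t$, $Y_t=CX_t+N_t$. The initial, disturbance and noise sets $\mathcal X_0,\mathcal W,\mathcal N$ are compact and convex, and $\mathcal N$ contains a ball of radius $\rho>0$. All feasible states lie in a subset of $\mathbb R^{n_x}$ of diameter at most $R$, and each $c(\cdot,u)$ is $L_c$-Lipschitz.

Systems I and II satisfy Assumption 1 with constants independent of $T$. We write $\operatorname{ex}(P,P')=\sup_{x\in P}\inf_{x'\in P'}\|x-x'\|$ and $\theta=\|A\|(1+\|C\|R/\rho)$. The next proof shrinks a set toward a strictly feasible point, as in Robinson's error bound [13]. Here, we create strict feasibility by changing the observation.

**Lemma 7.** *Under Assumption 1, let $m,m'\in\mathcal M_t$ have conditional ranges $P,P'$, and fix $u$. If a successor of $m$ has conditional range $S$, then some successor of $m'$ has a conditional range $S'$ with $\operatorname{ex}(S,S')\le\theta\operatorname{ex}(P,P')$.*

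*Proof.* The sets $\bar P=AP+Gu+\mathcal W$ and $\bar P'=AP'+Gu+\mathcal W$ are compact and convex, and $\varepsilon:=\operatorname{ex}(\bar P,\bar P')\le\|A\|\operatorname{ex}(P,P')$. Let $s=\|C\|\varepsilon/\rho$. It suffices to achieve $\operatorname{ex}(S,S')\le sR+\varepsilon$. If $s\ge1$, any successor does so.

Otherwise, write $S=\{x\in\bar P:y-Cx\in\mathcal N\}$. Fix $x^\circ\in S$, let $n^\circ$ be the center of the ball in $\mathcal N$, and take the observation $y'=(1-s)y+s(Cx^\circ+n^\circ)$. For $x\in S$, the point $\tilde x=(1-s)x+sx^\circ$ lies in $\bar P$, so some $x'\in\bar P'$ is within $\varepsilon$ of it. Then
$$y'-Cx'=(1-s)(y-Cx)+sn^\circ+C(\tilde x-x')\in\mathcal N,$$
because $\|C(\tilde x-x')\|\le s\rho$. Hence $y'$ is feasible after $m'$, its conditional range contains $x'$, and $\|x-x'\|\le sR+\varepsilon$. ∎

**Theorem 4.** *Let Assumption 1 hold, let $\lambda=2\theta+3$, and let $q$ be a finite-valued quantizer with $\|x-q(x)\|\le\gamma$, where $\gamma>0$. The quantized conditional range $q([[X_t|M_t]])$ is a directed AIS with $\beta_{T-k}\le3L_c\lambda^k\gamma$. Consequently, for any $\beta>0$ and $k$, the bound $\beta_{T-k}\le\beta$ is attainable on every horizon $T\ge k$ with*
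$$\log_2|\hat{\mathcal P}_t|\le\big(1+6RL_c\lambda^k/\beta\big)^{n_x}\quad\text{for all }t.$$

*Proof.* Set $d(\pi,\pi')=\operatorname{ex}(\pi,\pi')+\gamma$ for $\pi\ne\pi'$. If two memories have ranges $P,P'$ with quantized versions $\pi,\pi'$, then $\operatorname{ex}(P,P')\le\operatorname{ex}(\pi,\pi')+2\gamma$. We may therefore take $\epsilon_T=2L_c\gamma$ and $\lambda_T=2L_c$.

For the ranges $S,S'$ in Lemma 7,
$$d(q(S),q(S'))\le\operatorname{ex}(S,S')+3\gamma\le\theta\operatorname{ex}(\pi,\pi')+\lambda\gamma.$$
The case $\pi=\pi'$ gives $\delta_t=\lambda\gamma$, and the case $\pi\ne\pi'$ gives $\lambda_t=\lambda$. Hence $\beta_{T-k}=2L_c\gamma\sum_{i=0}^k\lambda^i\le3L_c\lambda^k\gamma$. Finally, a maximal $\gamma$-separated set of states provides a quantizer with at most $(1+2R/\gamma)^{n_x}$ values. ∎

**Remark 3.** The stochastic theory of [5] also avoids the tower on Systems I and II. With uniformly distributed measurement noise, a size doubly exponential in $k$ suffices even for the symmetric Wasserstein metric (Appendix B).

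## VI. Numerical Example

In this section, we evaluate the construction for System I. Applying Lemma 4 with $r=2,2,4,62$ gives the following bounds for every AIS with $\beta_t<1/16$.

| Remaining time $k$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| Elapsed time $t$, at least | 4 | 8 | 20 | 92 | 5672 |
| Number of values, at least | 5 | 6 | 10 | 126 | $\binom{125}{62}>10^{36}$ |

Two words already show the role of symmetry. Let $\omega$ consist of $n$ letters $1/4$, let $\omega'$ have $3/4$ as its last letter instead, and set $t=2n+2$. The fibers agree outside $\mathcal R_n$, and both words have a full fiber in $\mathcal R_n$. The two conditional ranges at time $t$ are therefore within Hausdorff distance $4^{-n}$.

However, one successor of $m_t^{\omega'}$ reveals that $z=3/4$, while $z=1/4$ stays feasible in every successor of $m_t^\omega$. The two families of next ranges are thus at distance at least $1/2$. The map from a range to its family of next ranges has Hausdorff Lipschitz constant at least $4^n/2$, although its directed constant is at most $\theta$ for all $n$.

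## VII. Conclusion

We showed that an AIS with a small a priori error bound can need a tower of exponentials many values for a fixed linear system, even one that is stable and observable. For System I, the height matches the universal upper bound up to an additive constant. Under Assumption 1, a directed distance keeps the performance guarantee and reduces the size to a double exponential. It remains open whether a stable and observable linear system can force the size to grow without bound in $T$ at a fixed tolerance.

## Appendix A - Derivation of the Lower Bound for the Stable System

In this appendix, we prove Theorem 3. Future observations can now shift, widen and truncate the fibers, so the tests must also measure this damage.

*1) Evolution of the fibers.* In $m_t^\omega$, let the two extra sensors always report $(0,3)$. This forces $z_t=z_0$. At each time $j>t$, these sensors confine $z_j-z_{j-1}$ to a compact interval $D_j$. For an interval $F\subseteq[0,1]$, define
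$$\Psi_{m_t^\omega}(F)=F,\qquad\Psi_{m'}(F)=(\Psi_m(F)+D_j)\cap[-1,2],$$
where $m'\in\mathcal M_j$ is a successor of $m$. Define $B(m)$ from the first five sensors as before. Given a descendant $m\in\mathcal M_j$, a triple $(a,b,z_j)$ is feasible exactly when $(a,b)\in B(m)$ and $z_j\in\Psi_m(F(a,b))$.

Let $D=D_{t+1}+\dots+D_j$, with $D=\{0\}$ when $j=t$, and let $Z=\Psi_m([0,1])\subseteq[0,1]+D$. Adding an interval distributes over a nonempty intersection of two intervals. Thus, by induction,
$$\Psi_m(F)=(F+D)\cap Z\quad\text{whenever }\Psi_m(F)\ne\emptyset.\tag{7}$$

Define the *damage* $\kappa(m)=1-|Z|+2|D|$. It is zero at $m_t^\omega$. It never decreases, because a step increases $|D|$ by $|D_j|$ and $|Z|$ by at most $|D_j|$. It is unchanged when $D_j=\{0\}$.

For $0\le\mu\le1/8$, call a pair of compact intervals $(Z^*,D^*)$ *$\mu$-admissible* if $Z^*\subseteq[0,1]+D^*$ and $1-|Z^*|+2|D^*|\le\mu$. Then $|D^*|\le\mu$, and each endpoint of $Z^*$ is within $\mu$ of the corresponding endpoint of $[0,1]+D^*$. Hence, for $s\in\Sigma$,
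$$s+D^*\text{ lies in }Z^*\text{ at distance at least }\tfrac14-\mu\text{ from its endpoints.}\tag{8}$$
If $\kappa(m)\le1/8$, applying (8) at each time from $t$ to $j$ gives $\Psi_m(\{s\})=s+D$. The successors used to prove (i) in Lemma 4 are then still feasible, with the next increment fixed at zero, and they have the same damage as $m$.

*2) Modified codes.* Set $\eta=1/(48k)$. A code of depth $p\le k$ now has a test $\phi_v^\mu$, with values in $[0,\eta]$, for each word $v$ and each $\mu\ge0$ with $\mu+6p\eta\le1/8$. We require:

(i′) if $m$ covers a block $v$ and $\kappa(m)\le\mu$, then $\phi_v^\mu(m)=\eta$;

(ii′) if $\phi_v^\mu(m)>0$, then $m$ touches a block $v$ and $\kappa(m)\le\mu+6\eta$.

*3) Depth one.* For a memory $m$ at time $T-1$ or $T$, let $E(m)=[[z_{T-1}|m]]$, which is a compact interval. At time $T$, we have $\max E=Q_T(\cdot,0)-1$ and $-\min E=Q_T(\cdot,1)-2$. Applying $\Diamond$ gives the same two quantities at time $T-1$. The Hausdorff distance from $E$ to a fixed interval is therefore a test at both times. For $s\in\Sigma$, let
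$$\phi_s^\mu=\sup_{(Z^*,D^*)}\max\Big\{0,\ \min\big\{\eta-\mathcal H(E,Z^*),\ \Diamond\min\{\eta-\mathcal H(E,s+D^*),\ \eta-Q_T(\cdot,2)\}\big\}\Big\},$$
where the supremum is over $\mu$-admissible pairs.

For (i′), take $(Z^*,D^*)=(Z,D)$. The covered cell contains a point with a full fiber, so $E(m)=Z$. The successor $m'$ from Lemma 4, with $D_T=\{0\}$, has $E(m')=s+D$ and $Q_T(m',2)=0$. Thus the test equals $\eta$.

For (ii′), positivity provides an admissible pair and a successor $m'$ with
$$\mathcal H(E(m),Z^*)<\eta,\qquad\mathcal H(E(m'),s+D^*)<\eta,\qquad Q_T(m',2)<\eta.$$
Let $Z$ and $D$ belong to $m$. By (8), $E(m')$ lies in $E(m)$ at distance more than $\frac14-\mu-2\eta>\eta$ from its endpoints. Also, $E(m)\subseteq Z\subseteq[-1,2]$.

At time $T$, the extra sensors restrict $z_{T-1}$ to $I=[-1,2]-D_T$. Since $D_T$ contains a number of modulus less than $\eta$, we have $I\supseteq[-1+\eta,2-\eta]$. Hence $E(m')$ lies in the interior of $Z\cap I$.

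Take $(a,b)$ feasible for $m'$, and let $F=F(a,b)$. By (7), the set $(F+D)\cap Z\cap I$ is a nonempty subset of $E(m')$. Since $F+D$ is an interval, it follows that $F+D\subseteq E(m')$. Thus
$$|F|+|D|\le|D^*|+2\eta<1,\qquad|Z|\ge|E(m)|\ge|Z^*|-2\eta.$$
These inequalities give $\kappa(m)\le\mu+6\eta$. By Lemma 3, they also give $(a,b)\in\mathcal R_i$ and $\omega_i\in F$ for some $i$. Finally,
$$\min D\le\min E(m)\le\min D^*+\mu+\eta,\qquad\omega_i+\min D\ge s+\min D^*-\eta,$$
so $\omega_i\ge s-\mu-2\eta$. The upper endpoints give $\omega_i\le s+\mu+2\eta$ in the same way. Since $\mu+2\eta<1/8$, we conclude that $\omega_i=s$.

*4) Larger depths.* The tests $\Diamond\phi_v^\mu$ increase the depth without changing the words, because selection preserves damage and no successor reduces it. We replace (4) by
$$\phi^\mu_{v_S}=\Diamond\min\Big\{\eta-\phi_\#^{\mu+6\eta},\ \min_{v\in S}\phi_v^\mu\Big\}.$$
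Property (i′) follows from the same selection as in Lemma 4. If the minimum is positive at a successor $m'$, then (ii′) for any $v\in S$ gives $\kappa(m)\le\kappa(m')\le\mu+6\eta$. Property (i′) for $\phi_\#^{\mu+6\eta}$ then shows that $m'$ covers no separator. The rest of the argument in Lemma 4 gives (ii′).

The count in Lemma 5 therefore applies unchanged. With $\mu=0$, distinct code words satisfy $\phi^0_v(m_t^v)=\eta$ and $\phi^0_v(m_t^{v'})=0$. Since $\eta>2\beta_t$, Lemma 1 gives (6). The last statement of Theorem 3 follows from $\beta_t\le\beta_0$ with $k=\lceil1/(96\beta)\rceil-1$. ∎

## Appendix B - Derivation of the Stochastic Upper Bound

In this appendix, we justify Remark 3 by a coupling argument related to [14]. In System I or II, give the initial state and the disturbances any independent laws on their sets, and let the noises be independent and uniform. The stochastic version of Definition 1 uses expected costs, a model kernel, and the Wasserstein distance $\mathsf W$ in place of $\mathcal H$.

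The observation density satisfies $\frac12\int|g(y|x)-g(y|x')|\,dy\le L_g\|x-x'\|$ for a constant $L_g$. Let $\Gamma$ be an optimal coupling of two predicted beliefs at distance $\varepsilon$. Let $\Gamma_y=\min\{g(y|x),g(y|x')\}\,\Gamma$, and let $r(y)$ be its mass. Then $1-\int r\le L_g\varepsilon$.

The marginals of $\Gamma_y$ are dominated by the two unnormalized posteriors, whose masses we denote by $p(y)$ and $p'(y)$. The posteriors $\varpi_y,\varpi'_y$ therefore satisfy
$$r(y)\,\mathsf W(\varpi_y,\varpi'_y)\le\int\|x-x'\|\,d\Gamma_y+R\big(p(y)+p'(y)-2r(y)\big).$$
Couple the two observations so that they agree with density $r$, and bound the distance by $R$ on the remaining mass. The laws of the next beliefs are then within $(1+3RL_g)\varepsilon$ of each other. Hence the belief kernel is Lipschitz with constant $\theta'=\|A\|(1+3RL_g)$.

Round each belief to a maximal $\gamma$-separated set of beliefs. This set has $\exp(\operatorname{poly}(1/\gamma))$ elements, as one sees by rounding states and then masses. Use the rounded kernel at these points as the model. We may take $\epsilon_T=L_c\gamma$, $\lambda_T=L_c$, $\delta_t=(\theta'+2)\gamma$ and $\lambda_t=\theta'+2$. Thus $\beta_{T-k}\le2L_c(\theta'+2)^k\gamma$, and any fixed tolerance is met with a size that is doubly exponential in $k$ and independent of $T$.
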